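# Process Tomography for Noisy Shallow Quantum Circuits under Unknown Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning an $n$-qubit channel implemented by a constant-depth circuit of noisy gates, when the gates, the noise and the layout are all unknown. We assume only that each gate has a bounded inverse as a linear map. We identify the channel through $n$ local *bridge maps*, each of which solves a linear moment equation, and show that their estimation errors add up even though the maps are not contractions. This gives a polynomial-time algorithm that reaches diamond distance $\varepsilon$ from $O(n^2\log n/\varepsilon^2)$ experiments with product inputs and single-qubit measurements. The rate is optimal up to the logarithm among protocols that use the channel once per experiment. The output is a constant-depth circuit of trace-preserving maps, which need not be completely positive. The method also gives polynomial-time gate set tomography, where preparation and measurement are unknown too. As far as we know, such a guarantee for arbitrary gates and layouts was previously available only for noiseless circuits.

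## 1 Introduction

Quantum hardware applies many gates in parallel, and none of them is exactly unitary. A few clock cycles of a device therefore implement a shallow circuit of quantum channels. Even the layout may be unknown, since crosstalk couples qubits that were not meant to interact. To use a model of this circuit inside a larger computation, one needs accuracy in diamond distance, which controls every input, including entangled ones. For general channels this takes exponentially many experiments.

For noiseless circuits, Huang et al. (2024) solved the problem. They learn any constant-depth unitary circuit of unknown layout in polynomial time from $O(n^2\log n/\varepsilon^2)$ experiments, by estimating $n$ local pieces and multiplying them. To our knowledge the noisy case has remained open. Their argument needs unitarity twice. First, each piece is assembled from evolved single-qubit observables. These do not determine a noisy circuit: independent and correlated bit flips can have the same single-qubit statistics. Second, errors add because every piece has norm one. With noise, the product of these norms is $e^{\Theta(n)}$, and the same argument would demand exponentially accurate estimates.

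We overcome both obstacles and make three contributions. First, we identify the pieces as solutions of moment equations whose ill-posedness does not depend on $n$. Second, we prove an error decomposition in which each local error is amplified only by the gates near it. This gives the same sample complexity in $n$ and $\varepsilon$ as in the noiseless case, and we prove a nearly matching lower bound. Third, we remove the need for trusted preparation and measurement. Experiments containing at most one layer of gates yield a model that is accurate for every sequence of $T$ layers, at a cost polynomial in $n$ and $T$.

The learner is improper, and its gates are in general not physical channels. They can be run on a quantum computer with a sampling overhead exponential in the total noise of the target. For known one-dimensional layouts we also obtain a physical circuit at any noise level. We do not obtain this for general layouts.

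## 2 Related Work

The closest work is Huang et al. (2024). We use their sewing identity, which goes back to Arrighi et al. (2011), and their idea of thresholding to keep learned supports inside true light cones. Kordonowy and Watkins (2026) study proper learning of unitary circuits with known layouts. Landau and Liu (2025) and Kim et al. (2024) learn pure states prepared by shallow lattice circuits. Hu et al. (2026) learn to generate mixed lattice states when each preparation gate can be undone by a local *channel*. Our inverses need not be channels, and we learn the action on all inputs.

Existing guarantees for noisy processes restrict the error metric or the noise. Huang et al. (2023) predict local observables on average over inputs. Li et al. (2026) truncate Pauli expansions that have been damped by noise, whereas our class includes circuits with no damping. Flammia and Wallman (2020) and Rouzé and Stilck França (2023) learn locally correlated Pauli channels. With unknown preparation and measurement, general gate set tomography (Nielsen et al., 2021) has cost exponential in $n$. Chen et al. (2024) give an efficient method for Clifford gates with Pauli noise. We allow arbitrary gates and coherent or non-unital noise.

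Reconstruction from local statistics by linear inversion is well understood along a chain (Hsu et al., 2012; Baumgratz et al., 2013; Fanizza et al., 2023). The term "bridge" comes from proximal causal inference. In that setting, Miao et al. (2022) decompose the error of a sequence of inverse problems so that the ill-posedness of each step multiplies only that step's residual. Theorem 6.1 is a decomposition of this type. They bound the propagation between steps by assumption, while here it is controlled by cancellation outside light cones.

## 3 Preliminaries and Notations

All maps are linear maps on operators that preserve Hermiticity. The diamond norm is $\|\Phi\|_\diamond=\sup_{\|X\|_1\le1}\|(\Phi\otimes\mathrm{id})X\|_1$. A *channel* is a completely positive, trace-preserving map. A map *acts on* a set of qubits if it is a map on those qubits tensored with the identity elsewhere.

**Definition 3.1.** A *$(d,\kappa)$-circuit* is a composition of $d$ layers, each consisting of gates on disjoint sets of at most two qubits. Every gate $g$ is trace preserving and invertible, with $\|g\|_\diamond,\|g^{-1}\|_\diamond\le\kappa$. Any two qubits may interact. The circuit is *noisy* if all gates are channels, and its *total noise* is then $\Gamma=\sum_g\log\|g^{-1}\|_\diamond$.

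The target is an unknown noisy $(d,\kappa)$-circuit $\Lambda$ on $n\ge2$ qubits. The learner knows $d\ge1$ and $\kappa\ge1$. Unitary circuits have $\kappa=1$ and $\Gamma=0$, and Section 7 gives other examples.

Let $\mathcal Z$ be the six Pauli eigenstates or the four tetrahedral states of a qubit. For $z\in\mathcal Z^n$, let $\sigma_z$ be the corresponding product state. An *experiment* prepares $\sigma_z$ for uniform $z$, applies $\Lambda$, and measures with the product POVM $\mu_w=(2/|\mathcal Z|)^n\sigma_w$. The data are $N$ independent pairs $(z_i,w_i)$.

*Notations.* For a Pauli string $P$, let $|P|$ be the size of its support. We identify an operator $X$ with the vector $X[P]=\operatorname{Tr}(PX)$, and a map with the real matrix
$$\Phi[P,Q]=2^{-n}\operatorname{Tr}\{P\,\Phi(Q)\}.$$
Thus $\Phi$ is trace preserving exactly when its row $I$ is the unit vector at $I$. Our working norm is
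$$\|\Phi\|=\max_P\sum_Q|\Phi[P,Q]|,$$
which is submultiplicative and unchanged by tensoring with the identity. The maximally mixed state is $\tau$.

The *forward cone* of a set of inputs consists of those qubits and all gates and qubits reachable from them in time order. Backward cones are defined symmetrically. Throughout,
$$\ell=2^d,\qquad K=(4\kappa)^\ell .$$
The *low-weight entries* of $\Lambda$ are those with $|P|\le3\ell$ and $|Q|\le3\ell^2$.

## 4 Identification Results

Add a second register with a qubit $v'$ for each $v\in[n]$. Let $S_v$ be the channel that swaps $v$ and $v'$. With $\Lambda$ acting on the first register, define the *bridge map* $B_v$ by the moment equation
$$B_v\Lambda=\Lambda S_v. \tag{1}$$
Its solution $B_v=\Lambda S_v\Lambda^{-1}$ is trace preserving. By Lemma B.2, $\|B_v\|\le K^2$ and $B_v$ acts on $L_v\cup\{v'\}$, where $L_v$ is the set of at most $\ell$ qubits in the forward cone of $v$.

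**Proposition 4.1 (Identification).** Let $B$ be the product of $B_1,\dots,B_n$ in any order. Then
$$\Lambda(X)=\operatorname{Tr}_2B(\tau\otimes X),\qquad \Lambda^{-1}(X)=\operatorname{Tr}_1B(X\otimes\tau).$$

Indeed, $B=\Lambda S_1\cdots S_n\Lambda^{-1}$ sends $X\otimes Y$ to $\Lambda Y\otimes\Lambda^{-1}X$, and both $\Lambda$ and $\Lambda^{-1}$ preserve the trace.

Although (1) has exponentially many entries, the low-weight ones determine $B_v$. As a result they determine the channel, and they do so stably.

**Theorem 4.1.** Let $\Lambda,\Lambda'$ be noisy $(d,\kappa)$-circuits, possibly with different layouts. If their low-weight entries differ by at most $\eta$, then
$$\|\Lambda-\Lambda'\|_\diamond\le4K^{7\ell^2}n\eta.$$

## 5 Estimation

We estimate the low-weight entries by the classical-shadow averages
$$\tilde\Lambda[P,Q]=\frac1N\sum_{i=1}^N3^{|P|+|Q|}\operatorname{Tr}(P\sigma_{w_i})\operatorname{Tr}(Q\sigma_{z_i}). \tag{2}$$
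Call this table *$\eta$-accurate* if each entry has error at most $\eta$.

For a map $\Psi$ on the first register and the qubit $v'$, define the projected seminorm
$$\|\Psi\|_{\rm proj}=\max\big\{|\Psi[(P,p),(Q,q)]|:\ |P|\le2\ell,\ |Q|\le2\ell^2\big\},$$
where $p,q$ range over the Paulis on $v'$. For $L\subseteq[n]$ with $|L|\le\ell$, consider the problem of finding a trace-preserving map $Y$ on $L\cup\{v'\}$ with
$$\|Y\|\le K^2,\qquad \|Y\tilde\Lambda-\tilde\Lambda S_v\|_{\rm proj}\le2K^2\eta. \tag{3}$$
This is a linear program. It uses only low-weight entries, since $Y$ changes $P$ on at most $\ell$ qubits and $S_v$ changes $Q$ on at most one.

A solution may involve spurious qubits, which could make the final circuit deep. To remove them, let $\Pi_uY$ be the submatrix of $Y$ with $P_u=Q_u=I$, tensored with the identity map on $u$. Put $\eta_1=16K^2(4K)^{2\ell^2}\eta$.

**Algorithm 1.** *Input:* the table $\tilde\Lambda$ and a tolerance $\eta$.

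1. For each $v$, try all $L$ with $|L|\le\ell$ until (3) has a solution $Y_v$. Report failure if there is none.
2. Apply to $Y_v$ all $\Pi_u$ with $u\in L$ and $\|\Pi_uY_v-Y_v\|\le2\eta_1$. Call the result $\hat B_v$.
3. Greedily arrange the $\hat B_v$ into layers with disjoint supports. Let $\hat B$ be the resulting circuit.
4. *Output:* $\hat\Lambda(X)=\operatorname{Tr}_2\hat B(\tau\otimes X)$ and $\check\Lambda(X)=\operatorname{Tr}_1\hat B(X\otimes\tau)$.

The second output estimates $\Lambda^{-1}$.

## 6 Theoretical Results

**1. Technical preliminaries.** Conjugation by $\Lambda$ can increase a diamond norm by a factor $e^{\Theta(n)}$. We therefore use a norm that also records the size of supports, as is customary in cluster expansions. When two registers are present, the *site* $v$ comprises both $v$ and $v'$.

**Definition 6.1.** For $\lambda\ge1$, let
$$\|\Phi\|_{(\lambda)}=\inf\Big\{\sum_j\lambda^{|J_j|}\|\Phi_j\|:\ \Phi=\sum_j\Phi_j,\ \Phi_j\text{ acts on the sites }J_j\Big\}.$$

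Conjugation by a shallow circuit changes only the parameter $\lambda$, by an amount independent of $n$ (Lemma B.3).

**2. Results.** We begin with the decomposition of the global error.

**Theorem 6.1 (Error decomposition).** Let $\Lambda$ be any $(d,\kappa)$-circuit, and suppose that each $\hat B_v$ acts on $L_v\cup\{v'\}$. Then $\hat\Lambda=\Lambda\Theta$ and $\check\Lambda=\Theta'\Lambda^{-1}$, where for every $\lambda\ge1$,
$$\max\big\{\|\Theta-\mathrm{id}\|_{(\lambda)},\|\Theta'-\mathrm{id}\|_{(\lambda)}\big\}\le\exp\Big\{(K^2\lambda)^{\ell^2}\sum_v\|\hat B_v-B_v\|\Big\}-1.$$

The quantities $\|\Lambda^{-1}\|_\diamond$, $\prod_v\|B_v\|_\diamond$ and $\|\Lambda^{-1}\tau\|_1$ can all be exponential in $n$. None appears in the bound.

*One-site error.* The next result controls the terms of the sum and verifies the support condition.

**Theorem 6.2.** Let $\Lambda$ be any $(d,\kappa)$-circuit, and let $\tilde\Lambda$ be $\eta$-accurate. Then Algorithm 1 succeeds. Each $\hat B_v$ is trace preserving, acts on $L_v\cup\{v'\}$, and satisfies $\|\hat B_v-B_v\|\le K^{4\ell^2}\eta$. The circuit $\hat B$ has at most $\ell^2$ layers.

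***Main result: learning in diamond distance.***

**Theorem 6.3.** Let $\Lambda$ be a noisy $(d,\kappa)$-circuit and let $\varepsilon,\delta\in(0,1)$. With
$$N=(4\kappa)^{O(8^d)}\,\frac{n^2}{\varepsilon^2}\log\frac n\delta$$
experiments, Algorithm 1 runs in time $n^{O(4^d)}\operatorname{poly}(N)$. With probability at least $1-\delta$:

1. $\|\hat\Lambda-\Lambda\|_\diamond\le\varepsilon$ and $\|\check\Lambda\Lambda-\mathrm{id}\|_\diamond\le\varepsilon$;
2. $\hat B$ has depth at most $4^d$ and consists of $n$ trace-preserving gates, each on at most $2^d+1$ qubits;
3. $\prod_v\|\hat B_v\|_\diamond\le e^{2^d\Gamma+\varepsilon/2}$.

For fixed depth, the cost is polynomial in $n$, $\kappa$ and $1/\varepsilon$.

Part 3 describes how to run the hypothesis. Every Hermiticity-preserving, trace-preserving map $\Phi$ equals $a\Phi_+-b\Phi_-$ for channels $\Phi_\pm$ and $a,b\ge0$ with $a+b=\|\Phi\|_\diamond$ (Regula et al., 2021). Sample one term for each gate and reweight, as in Temme et al. (2017). This estimates any observable of norm at most one, on any input, to accuracy $O(\varepsilon)$ from $O(e^{2^{d+1}\Gamma}/\varepsilon^2)$ runs. That is polynomial when $\Gamma=O(\log n)$. When $\Gamma=0$, keeping only the channels $\Phi_+$ gives a physical circuit within $2\varepsilon$ of $\Lambda$.

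*Optimality.* Entangled inputs and adaptivity cannot improve the rate by more than the logarithm.

**Theorem 6.4.** Consider protocols that use $\Lambda$ once per experiment and keep only classical information between experiments. Ancillas, inputs and measurements may be arbitrary and adaptive. For $\varepsilon\le1/10$, any such protocol that outputs a linear map within diamond distance $\varepsilon$ with probability at least $3/4$ needs $\Omega(n^2/\varepsilon^2)$ experiments, even when $d=\kappa=1$.

*Proper learning on a line.* Theorem 4.1 also certifies any physical circuit that fits the table.

**Corollary 6.1.** Suppose that $\Lambda$ has a known nearest-neighbour layout on a line. With the sample bound of Theorem 6.3 and time $(n\kappa/\varepsilon)^{2^{O(d)}}\operatorname{polylog}(2/\delta)$, one can find, with probability at least $1-\delta$, a circuit of channels with the same layout within diamond distance $\varepsilon$ of $\Lambda$.

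*Unknown preparation and measurement.* Now let a device offer a finite set of operations $\{G_a\}_{a\in\mathcal A}$, each an unknown noisy $(d,\kappa)$-circuit. On request $z$ it prepares $\Lambda_{\rm in}(\sigma_z)$. On a state $\rho$ it returns $w$ with probability $\operatorname{Tr}\{\mu_w\Lambda_{\rm out}(\rho)\}$. Here $\Lambda_{\rm in}$ and $\Lambda_{\rm out}$ are unknown $(d,\kappa)$-circuits for which these formulas define states and a POVM.

We do not require $\Lambda_{\rm in}$ and $\Lambda_{\rm out}$ to be completely positive. With tetrahedral $\mathcal Z$, the model thus includes any four linearly independent preparations and any informationally complete four-outcome measurement on each qubit, with $\kappa$ measuring their conditioning.

Let $p(w\mid z,a_{1:t})$ be the outcome distribution after applying $G_{a_1},\dots,G_{a_t}$. Experiments with at most one operation give access to
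$$F_0=\Lambda_{\rm out}\Lambda_{\rm in},\qquad F_a=\Lambda_{\rm out}G_a\Lambda_{\rm in}.$$
Apply Algorithm 1 to each, with depth parameter $3d$. Substitute the results in the linear inversion formula of gate set tomography:
$$\hat p(w\mid z,a_{1:t})=\operatorname{Tr}\big\{\mu_w\,\hat F_{a_t}\check F_0\hat F_{a_{t-1}}\cdots\check F_0\hat F_{a_1}(\sigma_z)\big\}. \tag{4}$$

**Theorem 6.5.** Let $\varepsilon,\delta\in(0,1)$, and use
$$N=(4\kappa)^{2^{O(d)}}\,\frac{n^2T^2}{\varepsilon^2}\log\frac{n|\mathcal A|}{\delta}$$
experiments of each type. The circuits in (4) are computed in time $|\mathcal A|\,n^{2^{O(d)}}\operatorname{poly}(N)$. With probability at least $1-\delta$, simultaneously for all $z$, all $1\le t\le T$ and all $a_{1:t}$,
$$\sum_w\big|\hat p(w\mid z,a_{1:t})-p(w\mid z,a_{1:t})\big|\le\varepsilon.$$

Formula (4) repeatedly inverts a map whose condition number can be $e^{\Theta(n)}$, yet the cost is polynomial in $n$ and $T$. The time bound concerns constructing the model. Evaluating (4) includes simulating deep quantum circuits as a special case.

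## 7 Examples

**Example 1 (Noise models).** A unitary gate followed by depolarization of its support with probability $p<1$ has $\kappa\le(1+p)/(1-p)$. By the Neumann series, any channel within diamond distance $c<1$ of a unitary channel has $\kappa\le1/(1-c)$. A gate generated by any time-dependent Hamiltonian and Lindblad dissipator $D_t$ has $\kappa\le\exp\int\|D_t\|_\diamond\,dt$, by Grönwall's inequality in the interaction picture.

**Example 2 (Invertibility cannot be dropped).** The following is a form of the standard parity obstruction (Mossel and Roch, 2006). Discard the input, draw uniform bits $r_1,\dots,r_{m-1}$, and set $r_0=0$ and $r_m=b$. Output $y_i=r_i\oplus r_{i-1}$ for $i\le m$, using $m$ work bits that are then reset. This takes depth three, and $y$ is uniform on strings of parity $b$. The channels for $b=0$ and $b=1$ are at distance $2$, although all entries with $|P|<m$ agree. So Theorem 4.1 fails for singular gates.

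## 8 Discussion

We have shown that shallow circuits with invertible noise can be learned in diamond distance in polynomial time, without knowing the layout. A predictive model can be learned even without trusted preparation or measurement. The main remaining question is whether a completely positive hypothesis can be found efficiently for general layouts at a constant noise rate per gate.

## Appendix A Technical Proofs

We repeatedly use $\ell\ge2$ and $K\ge4^\ell\ge16$.

### A.1 Proof of Theorem 6.1

Relabel the sites so that $\hat B=\hat B_1\cdots\hat B_n$. Put
$$e_v=\|\hat B_v-B_v\|,\qquad D_v=\Lambda^{-1}(\hat B_v-B_v)\Lambda.$$
Apply Lemma B.2(a) to $\Lambda^{-1}$. The map $D_v$ acts on a set of at most $\ell^2$ sites that contains $v$, and $\|D_v\|\le K^{2\ell}e_v\le K^{\ell^2}e_v$.

Since $\hat B_v=\Lambda(S_v+D_v)\Lambda^{-1}$, the inner copies of $\Lambda$ cancel in the product. Write $S_v+D_v=(\mathrm{id}+D_vS_v)S_v$ and move the swaps to the right. With $S_{<v}=S_1\cdots S_{v-1}$ and $S=S_1\cdots S_n$, this gives
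$$\hat B=\Lambda\,\mathcal E\,S\,\Lambda^{-1},\qquad \mathcal E=\prod_{v=1}^n(\mathrm{id}+E_v),\qquad E_v=S_{<v}D_vS_vS_{<v}.$$
Each swap is a permutation matrix acting within one site. Hence $E_v$ acts on the same set of sites as $D_v$ and has the same norm. Lemma B.3(a) gives
$$\|\mathcal E-\mathrm{id}\|_{(K\lambda)}\le\exp\Big\{(K^2\lambda)^{\ell^2}\sum_ve_v\Big\}-1. \tag{5}$$

Let $\omega=\Lambda^{-1}\tau$, and define
$$\Theta(X)=\operatorname{Tr}_2\mathcal E(X\otimes\omega),\qquad \Theta'(X)=\operatorname{Tr}_1\mathcal E(\tau\otimes X).$$
Then $\hat\Lambda=\Lambda\Theta$, because $\operatorname{Tr}_2$ commutes with maps on the first register. Also $\check\Lambda=\Theta'\Lambda^{-1}$, because $\Lambda$ preserves the trace.

Both $\omega$ and $\tau$ have trace one. Lemma B.2(b) gives $|\omega[P]|=|\Lambda^{-1}[P,I]|\le K^{|P|}$, and $\tau$ satisfies the same bound. Applying Lemma B.3(d) to $\mathcal E-\mathrm{id}$ and using (5) proves the theorem. ∎

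### A.2 Proof of Theorem 6.2

**Step 1: projected error.** If $\|Y\|\le K^2$, replacing $\tilde\Lambda$ by $\Lambda$ changes each entry tested in (3) by at most $(K^2+1)\eta\le2K^2\eta$. By (1), $B_v$ is therefore feasible with $L=L_v$. For any feasible $Y_v$, the difference $\Delta=Y_v-B_v$ satisfies
$$\|\Delta\Lambda\|_{\rm proj}\le4K^2\eta. \tag{6}$$

**Step 2: local ill-posedness.** The map $\Delta$ acts on $J\cup\{v'\}$, where $J=L\cup L_v$ has size at most $2\ell$. Thus $\|\Delta\|$ is attained at a row $(P,p)$ with $P$ supported in $J$.

The corresponding row of $\Delta\Lambda$ is a combination of rows of $\Lambda$ indexed by strings supported in $J$. By Lemma B.2(b), it vanishes unless $Q$ is supported in the backward cone of $J$, which has at most $2\ell^2$ qubits. It therefore has at most $4\cdot4^{2\ell^2}$ nonzero entries, and (6) bounds all of them.

Multiply this row on the right by $\Lambda^{-1}$. The rows of $\Lambda^{-1}$ that occur have absolute sum at most $K^{2\ell^2}$, again by Lemma B.2(b). Hence
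$$\|\Delta\|\le4(4K)^{2\ell^2}\cdot4K^2\eta=\eta_1.$$

**Step 3: pruning.** The operations $\Pi_u$ are linear, commute, do not increase $\|\cdot\|$, and send trace-preserving maps to trace-preserving maps. If $u\notin L_v$, then $\Pi_uB_v=B_v$, so $\|\Pi_uY_v-Y_v\|\le2\eta_1$. Every such $u\in L$ is removed, and $\hat B_v$ acts on $L_v\cup\{v'\}$.

Telescoping over the at most $\ell$ removed qubits gives $\|\hat B_v-Y_v\|\le2\ell\eta_1$. Using $48\ell\le K^2$ and $4\le K^{1/2}$,
$$\|\hat B_v-B_v\|\le3\ell\eta_1=48\ell K^2(4K)^{2\ell^2}\eta\le K^{4+3\ell^2}\eta\le K^{4\ell^2}\eta.$$

**Step 4: depth.** A qubit $u$ lies in $L_v$ exactly when $v$ lies in the backward cone of $u$. This holds for at most $\ell$ values of $v$. Each $\hat B_v$ therefore overlaps at most $\ell(\ell-1)$ others, and greedy colouring uses at most $\ell^2$ layers. ∎

### A.3 Proofs of Theorems 6.3 and 4.1

Suppose that the table is $\eta$-accurate. Theorems 6.1 and 6.2 give
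$$\|\Theta-\mathrm{id}\|_{(\lambda)},\ \|\Theta'-\mathrm{id}\|_{(\lambda)}\le\exp\{(K^6\lambda)^{\ell^2}n\eta\}-1. \tag{7}$$
For a noisy circuit, $\|\Lambda\|_\diamond=1$. Taking $\lambda=4$ and using Lemma B.3(b),
$$\|\hat\Lambda-\Lambda\|_\diamond,\ \|\check\Lambda\Lambda-\mathrm{id}\|_\diamond\le e^x-1,\qquad x=K^{7\ell^2}n\eta. \tag{8}$$

**Theorem 6.3.** Choose $\eta$ so that $x=\varepsilon/2$. Lemma B.4 gives the sample bound, (8) gives part 1, and Theorem 6.2 gives part 2. The algorithm computes $n^{O(\ell^2)}$ averages and solves $n^{O(\ell)}$ linear programs with $n^{O(\ell^2)}$ variables and constraints. This gives the time bound.

For part 3, the gates outside the forward cone of $v$ cancel in $B_v$. Thus $\|B_v\|_\diamond\le\prod_g\|g^{-1}\|_\diamond$, with the product taken over that cone. Each gate lies in at most $\ell$ such cones, so $\prod_v\|B_v\|_\diamond\le e^{\ell\Gamma}$. Trace preservation gives $\|B_v\|_\diamond\ge1$, so by Lemma B.1,
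$$\|\hat B_v\|_\diamond\le\|B_v\|_\diamond\big(1+4^{\ell+1}K^{4\ell^2}\eta\big)\le\|B_v\|_\diamond\,e^{x/n}.$$
Multiplying over $v$ proves part 3.

**Theorem 4.1.** The exact table of $\Lambda$ is $\eta$-accurate for both circuits. By (8), the output on this table is within $e^x-1$ of both. Their distance is thus at most $4x$ when $x\le1$. When $x>1$, use the fact that two channels are at distance at most $2$. ∎

### A.4 Proof of Theorem 6.4

Let $\theta=10\pi\varepsilon/n$, so that $n\theta\le\pi$. For $b\in\{0,1\}^n$, let $\Lambda_b$ be conjugation by $\bigotimes_ve^{-i\theta b_vZ/2}$.

Suppose that $b$ and $b'$ differ in $h\ge1$ positions. On those positions, input the equal superposition of the restriction of $b$ and its complement. The two outputs have overlap $\cos(h\theta/2)$, so
$$\|\Lambda_b-\Lambda_{b'}\|_\diamond\ge2\sin(h\theta/2)\ge2h\theta/\pi.$$
Draw $b$ uniformly, and let $\Lambda_{\hat b}$ be the member of the family nearest to the protocol's output. On success, $\hat b$ and $b$ differ in at most $\pi\varepsilon/\theta=n/10$ positions. Their expected Hamming distance is therefore at most $n/10+n/4=0.35n$.

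Now let $b,b'$ differ in one position. For any input, including ancillas, the outputs have root fidelity at least $\cos(\theta/2)$. Given any past transcript, the two laws of the next outcome thus have Bhattacharyya coefficient at least $\cos(\theta/2)$. By induction, the full transcripts have coefficient at least $\cos^N(\theta/2)$. Their total variation distance is at most
$$\sqrt{1-\cos^{2N}(\theta/2)}\le\sqrt N\,\theta/2.$$
Each bit of $\hat b$ is consequently wrong with probability at least $(1-\sqrt N\theta/2)/2$. Comparing with $0.35$ gives $N\ge0.36/\theta^2$. ∎

### A.5 Proof of Corollary 6.1

Take an $\eta$-accurate table with $\eta\le1/(4\kappa)$. Take an $\eta/(nd)$-net of the one- and two-qubit channels in diamond norm, of size $(nd/\eta)^{O(1)}$. Keep the elements whose inverse has diamond norm at most $2\kappa$. By the Neumann series, these include an approximation of every true gate. The rounded circuit is within $\eta$ of $\Lambda$ in diamond norm, and hence in every entry.

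Call $P$ *connected* if consecutive qubits of its support are at most $2d$ apart. Seek an assignment of retained elements to the gates whose entries are within $2\eta$ of the table, for all connected $P$ with $|P|\le3\ell$ and all $Q$ supported in the backward cone of $P$. The rounded circuit is such an assignment. Each constraint involves the $O(d^2\ell)$ gates in a window of $O(d\ell)$ qubits. Dynamic programming along the line therefore finds an assignment $\Lambda'$ in time $(nd/\eta)^{O(d^2\ell)}$.

Any $P$ with $|P|\le3\ell$ splits into at most $3\ell$ connected parts with disjoint backward cones. For both circuits, an entry in row $P$ vanishes unless $Q$ is supported in these cones. Otherwise it is a product of entries for the parts, each of modulus at most one. Hence all low-weight entries of $\Lambda$ and $\Lambda'$ agree within $9\ell\eta$. Apply Theorem 4.1 with $2\kappa$ in place of $\kappa$, and choose $\eta=(4\kappa)^{-C8^d}\varepsilon/n$ for a large constant $C$. ∎

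### A.6 Proof of Theorem 6.5

Define $\ell$ and $K$ using depth $3d$. Each of $F_0$, $F_a$ and $\Lambda_{\rm in}$ is a $(3d,\kappa)$-circuit. Set
$$\eta=\frac{\varepsilon}{4K^{9\ell^2}nT}.$$
By Lemma B.4 and a union bound, all tables are $\eta$-accurate with probability at least $1-\delta$. The time bound follows as in A.3.

Theorem 6.1 gives $\hat F_a=F_a\Theta_a$ and $\check F_0=\Theta_0'F_0^{-1}$. Substituting, the map in (4) equals
$$\Lambda_{\rm out}\,(G_{a_t}R_t)\cdots(G_{a_1}R_1)\,\Lambda_{\rm in},$$
where
$$R_1=\Lambda_{\rm in}\Theta_{a_1}\Lambda_{\rm in}^{-1},\qquad R_s=\Lambda_{\rm in}\Theta_{a_s}\Theta_0'\Lambda_{\rm in}^{-1}\quad(s\ge2).$$
Since $K^24^\ell\le K^3$, parts (a) to (c) of Lemma B.3 and (7) give
$$\|R_s-\mathrm{id}\|_\diamond\le\|\Theta_{a_s}\Theta_0'-\mathrm{id}\|_{(K^3)}\le\exp\{2K^{9\ell^2}n\eta\}-1=e^{\varepsilon/(2T)}-1$$
for $s\ge2$. The same final bound holds for $R_1$.

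The $G_a$ are channels, so expanding the product gives
$$\|G_{a_t}R_t\cdots G_{a_1}R_1-G_{a_t}\cdots G_{a_1}\|_\diamond\le e^{\varepsilon/2}-1\le\varepsilon.$$
This difference is applied to the state $\Lambda_{\rm in}(\sigma_z)$ and followed by a POVM. The $\ell_1$ error of the outcome probabilities is therefore at most $\varepsilon$. ∎

## Appendix B Auxiliary Lemmas

**Lemma B.1.** If $\Phi$ acts on $m$ qubits, then $2^{-m}\|\Phi\|\le\|\Phi\|_\diamond\le4^m\|\Phi\|$.

*Proof.* Work on those $m$ qubits. We have $\Phi(X)=\sum_{P,Q}\Phi[P,Q]\,2^{-m}P\operatorname{Tr}(QX)$. Each map $X\mapsto2^{-m}P\operatorname{Tr}(QX)$ has diamond norm one, and there are $4^m$ rows. This gives the upper bound. For the lower bound,
$$\sum_Q\Phi[P,Q]^2=2^{-m}\operatorname{Tr}\{\Phi^\dagger(P)^2\}\le\|\Phi\|_\diamond^2.$$
Apply Cauchy–Schwarz to the $4^m$ entries of the row. ∎

**Lemma B.2 (Light cones).** Let $\Lambda$ be a $(d,\kappa)$-circuit. Then so is $\Lambda^{-1}$, and the following hold.

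(a) Let $\Phi$ act on a set $J$ of the circuit's qubits, and possibly on external qubits. Then $\Lambda\Phi\Lambda^{-1}$ acts on the at most $\ell|J|$ qubits in the forward cone of $J$, and on the same external qubits. Its norm is at most $K^{2|J|}\|\Phi\|$.

(b) The entry $\Lambda[P,Q]$ vanishes unless $Q$ is supported on the at most $\ell|P|$ qubits in the backward cone of the support of $P$. Moreover, $\sum_Q|\Lambda[P,Q]|\le K^{|P|}$.

*Proof.* Inverses of trace-preserving maps preserve the trace, which gives the first claim. A cone starting from $j$ qubits at most doubles in each layer. It therefore contains at most $\ell j$ qubits and at most $(1+2+\dots+2^{d-1})j\le\ell j$ gates. By Lemma B.1, each gate and its inverse have norm at most $4\kappa$.

For (a), conjugate one layer at a time. Gates outside the cone cancel against their inverses. For (b), multiply the unit row vector at $P$ by the layers, starting with the last. A gate outside the cone sees only the label $I$, so it acts trivially by trace preservation. ∎

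**Lemma B.3.** The norm $\|\cdot\|_{(\lambda)}$ is nondecreasing in $\lambda$ and has the following properties.

(a) It is submultiplicative, and
$$\Big\|\prod_i(\mathrm{id}+\Phi_i)-\mathrm{id}\Big\|_{(\lambda)}\le\prod_i\big(1+\|\Phi_i\|_{(\lambda)}\big)-1.$$

(b) On one register, $\|\Phi\|_\diamond\le\|\Phi\|_{(4)}$.

(c) On one register, $\|\Lambda\Phi\Lambda^{-1}\|_{(\lambda)}\le\|\Phi\|_{(K^2\lambda^\ell)}$ for every $(d,\kappa)$-circuit $\Lambda$.

(d) Suppose that $|\omega[P]|\le K^{|P|}$ for all $P$. For $\Phi$ on two registers, put $\Phi^\omega(X)=\operatorname{Tr}_2\Phi(X\otimes\omega)$. Then $\|\Phi^\omega\|_{(\lambda)}\le\|\Phi\|_{(K\lambda)}$. The same holds with the registers exchanged.

*Proof.* Monotonicity is immediate. A product of maps on $J$ and $J'$ acts on $J\cup J'$, and $\lambda^{|J\cup J'|}\le\lambda^{|J|}\lambda^{|J'|}$. This gives submultiplicativity, and expanding the product gives (a). Parts (b) and (c) follow by applying Lemmas B.1 and B.2(a) to each term of a decomposition.

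For (d), it suffices by linearity to treat a term $\Phi$ acting on the sites $J$. We have
$$\Phi^\omega[P,Q]=\sum_{Q'}\Phi[(P,I),(Q,Q')]\,\omega[Q'].$$
Only strings $Q'$ supported in $J$ contribute. Hence $\Phi^\omega$ acts on $J$, and $\|\Phi^\omega\|\le K^{|J|}\|\Phi\|$. ∎

**Lemma B.4.** Suppose that $z$ is uniform and $\Pr(w\mid z)=\operatorname{Tr}\{\mu_w\Lambda(\sigma_z)\}$ for a linear map $\Lambda$. Let $s=3\ell+3\ell^2$. The table (2) is $\eta$-accurate with probability at least $1-\delta$ whenever
$$N\ge2\cdot9^s\eta^{-2}\log\{2(4n)^s/\delta\}.$$

*Proof.* The Bloch vector of a uniform element of $\mathcal Z$ has mean zero and covariance $I/3$. Taking tensor products,
$$\mathbb E_z\big[3^{|Q|}\operatorname{Tr}(Q\sigma_z)\,\sigma_z\big]=2^{-n}Q,\qquad \sum_w3^{|P|}\operatorname{Tr}(P\sigma_w)\,\mu_w=P.$$
Thus (2) is unbiased. Its summands have modulus at most $3^s$, and the table has at most $(4n)^s$ entries. Hoeffding's inequality and a union bound complete the proof. ∎
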